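\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\fair}{\textsc{Fair-NET}}
\newcommand{\fvs}{\mathtt{fvs}}
\newcommand{\vc}{\mathtt{vc}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{Scheduling Fair Competitions: A Short Proof of Tractability by Feedback Vertex Set, Degree and Number of Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textsc{Fair Non-Eliminating Tournament} (\fair) problem, a multiset $S$ of positive integer rankings has to be placed on the vertices of a graph $G$ so that all neighborhoods have equal sums. Gupta and Zehavi proved that \fair\ is fixed-parameter tractable with respect to $\fvs+\alpha+\Delta$, where $\fvs$ and $\Delta$ are the feedback vertex set number and the maximum degree of $G$, and $\alpha$ is the number of distinct rankings. Their proof computes a feedback vertex set, propagates labels through the remaining trees, and applies Lenstra's theorem on integer programming. We give a short proof that does none of these, and whose only outside tool is Gaussian elimination. It yields the running time $\alpha^{(\Delta+1)\fvs}\cdot 2^{\OO((\alpha+\Delta)^2)}$, up to a factor polynomial in the input size.
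\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a league that keeps the same fixture list from one season to the next while its contestants change. The list is a graph $G$, whose vertices are the available slots and whose edges are the matches. Each season, the organizers receive the multiset $S$ of the contestants' rankings. They wish to fill the slots so that nobody has a harder schedule than anybody else, where the difficulty of a schedule is the total ranking of the opponents in it. Deciding whether this is possible is the \textsc{Fair Non-Eliminating Tournament} (\fair) problem.

Gupta and Zehavi~\cite{GZ} studied the parameterized complexity of this problem. Their central result concerns the feedback vertex set number $\fvs$ of $G$, its maximum degree $\Delta$, and the number $\alpha$ of distinct values in $S$. Although \fair\ is \NP-hard for constant $\fvs+\Delta$ and for constant $\alpha+\Delta$, it is fixed-parameter tractable (\FPT) with respect to $\fvs+\alpha+\Delta$~\cite[Theorem~4.1]{GZ}. The purpose of this paper is to give a simpler proof of that theorem.

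\subsection{Our Contribution and Methods}

We prove (Theorem~\ref{the:main}) that every instance $I$ of \fair, with positive integer rankings written in binary, can be solved deterministically in time
\[
\alpha^{(\Delta+1)\fvs}\cdot 2^{\OO((\alpha+\Delta)^2)}\cdot |I|^{\OO(1)}.
\]
We keep two ideas from~\cite{GZ}. A fair graph splits into stars and a part of minimum degree at least two, and for the stars it suffices to know how often each possible labeling is used. The arguments for both parts are replaced (see Table~\ref{tab:compare}).

For the part of minimum degree at least two, we regard fairness as a linear system whose matrix is the adjacency matrix. The support of a nonzero kernel vector, together with its neighbors, must contain a cycle. It follows at once that the system has at most $(\Delta+1)\fvs$ free variables, and we try all their values. A feedback vertex set appears only in this bound. We never have to find one, or to examine the trees that its removal leaves.

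For the stars, we choose the unknown multiplicities one binary digit at a time. At each stage, the number of possible remainders is bounded in terms of $\alpha+\Delta$, so we store them all. This classical device takes one paragraph to prove and makes Lenstra's theorem unnecessary. As a by-product, the running time is exponential in a polynomial of the parameters. In comparison, the standard $p^{\OO(p)}$ bound, applied to the integer program of~\cite{GZ} with $p=\OO(\Delta\alpha^\Delta)$ variables, is doubly exponential in $\Delta$.

\begin{table}[t]
\caption{The two proofs that \fair\ is \FPT\ with respect to $\fvs+\alpha+\Delta$.}
\label{tab:compare}
\centering
\begin{tabular}{p{3cm} p{6.2cm} p{5cm}}\toprule
\textit{Part of the graph} & \textit{Gupta and Zehavi~\cite{GZ}} & \textit{This paper}\\ \midrule
Minimum degree at least two & Find a minimum feedback vertex set using~\cite{Chen}, bound the leaves of the remaining forest, and define and verify a recursion on its rooted trees & Bound the dimension of a kernel and apply Gaussian elimination [Lemma~\ref{lem:kernel}]\\ \midrule
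Stars & Integer programming in bounded dimension~\cite{FT,Kannan,Lenstra} & Repeated halving [Lemma~\ref{lem:halving}]\\ \bottomrule
\end{tabular}
\end{table}

For completeness, we also give brief proofs of the other five results in~\cite[Table~1]{GZ}, in Section~\ref{sec:hardness} and at the end of Section~\ref{sec:fpt}. These follow the original arguments with small economies. The proof of Theorem~\ref{the:main} does not depend on them, and the reader may go directly to Section~\ref{sec:fpt} after Definition~\ref{def:fair}.

\subsection{Related Work}

For $S=\{1,\ldots,n\}$, fair assignments are known as distance magic labelings and go back to Vilfred~\cite{Vilfred}. O'Neal and Slater~\cite{OS} considered general multisets. We know of no earlier proof of the theorem above other than that of~\cite{GZ}.

Our tools have precedents. The linear-algebraic view of magic labelings is used, for example, by Anholcer {\em et~al.}~\cite{ACP} and by Miklavi\v{c} and \v{S}parl~\cite{MS}. Ma {\em et~al.}~\cite{MWT} showed that the nullity of a graph without isolated vertices is at most twice the dimension of its cycle space plus its number of leaves. This implies the dimension bound in Lemma~\ref{lem:kernel} up to a constant factor. We prove that bound directly, by an analogue of the argument in coding theory that stopping sets contain cycles~\cite{TJVW}. Lemma~\ref{lem:halving} is not new. It is essentially the automaton for linear Diophantine equations described by Boudet and Comon~\cite{BC}, and the same kind of dynamic program has recently been used by Rohwedder and W\k{e}grzycki~\cite{RW} and by Dadush {\em et~al.}~\cite{Dadush}. Our contribution is to show that these two elementary arguments suffice for the whole theorem.

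\section{Preliminaries}\label{sec:prelims}

\paragraph{Sets and Graphs.} We write $\NN=\{0,1,2,\ldots\}$ and $[t]=\{1,\ldots,t\}$. For multisets, $\sum R$ is the sum of the elements of $R$, and $\uplus$ is the union that adds multiplicities. Graphs are finite, simple and undirected. The set of neighbors of a vertex $v$ is $N(v)$, and for a vertex set $U$ we let $N[U]=U\cup\bigcup_{v\in U}N(v)$. A \emph{star} is a graph $K_{1,d}$ with $d\geq 1$. It has a center and $d$ leaves, where for $d=1$ either vertex may be chosen as the center. A \emph{feedback vertex set} meets every cycle, and a \emph{vertex cover} meets every edge. Their minimum sizes in the input graph are denoted by $\fvs$ and $\vc$.

\paragraph{Parameterized Complexity.} A problem is \FPT\ with respect to a parameter $\kappa$ if its instances $I$ can be solved in time $g(\kappa)\cdot|I|^{\OO(1)}$ for a computable function $g$. It is \textsf{para-NP}-hard if it is already \NP-hard when $\kappa$ is bounded by some constant.

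\paragraph{Linear Systems.} Given a rational system $Ax=b$, Gaussian elimination either finds that it has no solution, or expresses all unknowns as affine functions of $\dim\ker A$ of them, called the \emph{free variables}. It runs in time polynomial in the bit length of the system~\cite{Edmonds}.

\paragraph{Fair Non-Eliminating Tournament.} Let $S$ be a multiset of positive integers, let $L$ be the set of its distinct values, called \emph{labels}, and let $\alpha=|L|$. A \emph{$k$-labeling} of a graph $H$ is a function $f:V(H)\to L$ such that
\[
\sum_{u\in N(v)}f(u)=k\qquad\text{for every }v\in V(H).
\]
A $k$-labeling may use each label any number of times. The vector $c(f)\in\NN^L$ records how often it uses each one. Likewise, $c(R)\in\NN^L$ records the multiplicities in a multiset $R$ of labels. The graph with no vertices has exactly one $k$-labeling, the empty function.

\begin{definition}[{\bf Fair-NET}]\label{def:fair}
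The input is a graph $G$ on $n\geq 1$ vertices and a multiset $S$ of $n$ positive integers. The task is to decide whether $G$ is \emph{$S$-fair}, that is, whether for some $k\in\NN$ it has a $k$-labeling $f$ with $c(f)=c(S)$.
\end{definition}

\section{\textsf{Para-NP}-hardness Results}\label{sec:hardness}

This section reproves the lower bounds of~\cite{GZ}. They show that, unless $\textsf{P}=\NP$, neither $\alpha$ nor $\fvs$ can be dropped from Theorem~\ref{the:main}. We reduce from the same two \NP-hard problems as~\cite{GZ}. In \textsc{3-Partition}~\cite{GJ}, a multiset $W$ of $3m$ positive integers with sum $mB$, where $B\in\NN$, has to be split into $m$ triples of sum $B$. In $3$-XSAT$^3_+$~\cite{Porschen}, each clause consists of three distinct unnegated variables, each variable lies in three clauses, and we seek an assignment with exactly one true variable per clause.

\begin{theorem}
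\fair\ is \NP-hard on forests with $\Delta=3$, and on $3$-regular graphs of treewidth $3$.
\end{theorem}

\begin{proof}
Let $W$ be an instance of \textsc{3-Partition}. For forests, take $m$ copies of $K_{1,3}$, and let $S$ consist of $W$ and $m$ copies of $B$. In a $k$-labeling, each center has label $k$ and its leaves sum to $k$. If the labeling uses $S$, then $2mk=2mB$, so the centers receive $B$ and the leaves split $W$ into triples of sum $B$. Conversely, any such split gives a fair labeling.

For regular graphs, take $m$ copies of $K_{3,3}$, which has treewidth $3$. Let $S$ consist of the numbers $3w$, for $w\in W$, and $m$ padding triples $\{1,1,3B-2\}$. A fair labeling amounts to a split of $S$ into $2m$ triples of equal sum, which must be $3B$. Every padding number is $1$ modulo $3$, so each of these triples contains either three padding numbers or none. Hence such a split of $S$ yields a solution for $W$. Conversely, a solution for $W$, tripled and joined with the padding triples, is such a split.
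\end{proof}

\begin{theorem}
\fair\ is \NP-hard on $6$-regular graphs with $\alpha=3$.
\end{theorem}

\begin{proof}
A $3$-XSAT$^3_+$ formula with $p$ variables has $p$ clauses, and any solution has exactly $p/3$ true variables. So we may assume that $3$ divides $p$. Create a vertex for each variable. For each clause, create two vertices $w,w'$, both adjacent to its three variables, and join them by three disjoint \emph{connectors}. A connector is a copy of $K_7$ in which one edge $uu'$ is replaced by the edges $wu$ and $w'u'$. The graph is $6$-regular. Let $S$ consist of $p/3$ fours, $2p/3$ ones, and a two for each non-variable vertex. Given a solution of the formula, label true variables $4$, false variables $1$, and all other vertices $2$. Every neighborhood then sums to $12$.

Conversely, the average of $S$ is $2$, so by regularity a fair labeling $f$ has $k=12$. The five vertices of a connector other than $u,u'$ have the same closed neighborhood, and hence the same label $a$. The equation at $u$ is $5a+f(w)=12$, which forces $a=f(w)=2$. Similarly, $f(w')=2$. The equation at any of the five vertices now gives $f(u)+f(u')=4$, so $f(u)=f(u')=2$. Thus the variables receive the ones and the fours. By the equation at $w$, each clause contains exactly one variable labeled $4$.
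\end{proof}

\section{FPT Algorithms}\label{sec:fpt}

We now turn to the main theorem. It rests on one observation and two lemmas. The observation is~\cite[Lemma~4.1]{GZ}, and we include its proof.

\begin{observation}\label{obs:star}
If a graph has a $k$-labeling, then each of its components that contains a vertex of degree one is a star.
\end{observation}

\begin{proof}
If $u$ is the only neighbor of some vertex, then $u$ has label $k$. Since labels are positive, no neighbor of $u$ can have a second neighbor.
\end{proof}

The first lemma shows that a graph of minimum degree at least two has few $k$-labelings.

\begin{lemma}\label{lem:kernel}
Let $H$ be a graph whose degrees all lie between $2$ and $\Delta$, and suppose that it has a feedback vertex set of size at most $q$. Then its adjacency matrix $A$ satisfies $\dim\ker A\leq(\Delta+1)q$. Consequently, $H$ has at most $\alpha^{(\Delta+1)q}$ $k$-labelings. Given only $H$, $L$ and $k$, they can be listed in time $\alpha^{(\Delta+1)q}$ times a polynomial in the input size.
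\end{lemma}

\begin{proof}
Let $X$ be a feedback vertex set with $|X|\leq q$. Take a nonzero $z\in\ker A$ and let $U=\{v: z(v)\neq 0\}$. Every vertex of $N[U]$ has at least two neighbors in $N[U]$. For a vertex of $U$, this holds because its degree is at least two. Any other vertex of $N[U]$ has a neighbor in $U$, and then it has a second one, because $z$ sums to zero over its neighborhood.

So $N[U]$ contains a cycle, and therefore meets $X$. Equivalently, $U$ meets $N[X]$. Thus no nonzero kernel vector vanishes on all of $N[X]$, which gives $\dim\ker A\leq|N[X]|\leq(\Delta+1)q$.

The $k$-labelings are the solutions of $Af=k\mathbf{1}$ with all entries in $L$. To list them, apply Gaussian elimination. If the system is consistent, try every assignment of labels to the free variables, and keep the solutions whose other entries also lie in $L$.
\end{proof}

The second lemma will distribute the remaining labels among the stars. We say that a set $P$ of vectors \emph{generates} $b$ if $b=\sum_{p\in P}x_p\,p$ for some multiplicities $x_p\in\NN$.

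\begin{lemma}\label{lem:halving}
Let $M,n,r$ be positive integers. Let $P\subseteq\NN^r$ be a finite set of nonzero vectors such that every coordinate of $\sum P$ is at most $M$, and let $b\in\{0,\ldots,n\}^r$. Then one can decide whether $P$ generates $b$ in time $(M+1)^{\OO(r)}\cdot n^{\OO(1)}$.
\end{lemma}

\begin{proof}
Let $D\subseteq\{0,\ldots,M\}^r$ be the set of sums of subsets of $P$. It is computed from $\{0\}$ by the update $D\leftarrow D\cup(D+p)$, applied once for each $p\in P$. Let $B_j$ be the set of all $y\in\NN^r$ such that
\begin{equation}\label{equ:digits}
b=s_0+2s_1+\cdots+2^{j-1}s_{j-1}+2^jy\qquad\text{for some }s_0,\ldots,s_{j-1}\in D.
\end{equation}
Let $h$ be the least integer with $2^h>n$. No multiplicity in a representation of $b$ can exceed $n$. So, writing the multiplicities in binary, we see that $P$ generates $b$ if and only if $0\in B_h$. We compute $B_h$ by
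\[
B_0=\{b\},\qquad B_{j+1}=\{(y-s)/2 : y\in B_j,\ s\in D\}\cap\NN^r.
\]
Dividing~\eqref{equ:digits} by $2^j$ shows that $B_j$ lies in the box $b/2^j-[0,M]^r$. Hence each of $P$, $D$ and $B_j$ has at most $(M+1)^r$ elements, and the time bound follows.
\end{proof}

\begin{theorem}\label{the:main}
Every instance $I=(G,S)$ of \fair\ can be solved in time
\[
\alpha^{(\Delta+1)\fvs}\cdot 2^{\OO((\alpha+\Delta)^2)}\cdot|I|^{\OO(1)}.
\]
In particular, \fair\ is \FPT\ with respect to $\fvs+\alpha+\Delta$.
\end{theorem}

\begin{proof}
An isolated vertex forces $k=0$, and then $G$ is $S$-fair exactly when it has no edges. So assume that $G$ has no isolated vertex. Let $H$ be the union of the components of minimum degree at least two. By Observation~\ref{obs:star}, we may reject unless all other components are stars. For $d\in[\Delta]$, let $t_d$ be the number of these stars with $d$ leaves, and let $e_d$ be the $d$-th unit vector of $\NN^\Delta$.

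\smallskip\noindent
{\bf Algorithm:} Let $\mathcal{R}$ be the family of all nonempty multisets of at most $\Delta$ labels. For each $k\in\{\sum R:R\in\mathcal{R}\}$, let $P_k=\emptyset$ if $k\notin L$, and otherwise let
\[
P_k=\Big\{\big(c(R\uplus\{k\}),\,e_{|R|}\big) : R\in\mathcal{R},\ {\textstyle\sum R}=k\Big\}\subseteq\NN^{\alpha+\Delta}.
\]
List the $k$-labelings $f$ of $H$ by Lemma~\ref{lem:kernel}. For each one with $c(f)\leq c(S)$ coordinatewise, use Lemma~\ref{lem:halving} to test whether $P_k$ generates
\[
b_f=\big(c(S)-c(f),\,t_1,\ldots,t_\Delta\big).
\]
Accept if and only if some test succeeds.

\smallskip\noindent
{\bf Correctness:} The labels on any neighborhood form a member of $\mathcal{R}$, so every possible value of $k$ is tried. A $k$-labeling of $G$ consists of a $k$-labeling $f$ of $H$ and a $k$-labeling of each star, chosen independently. An assignment of labels to a star is a $k$-labeling exactly when the center has label $k$ and the leaves sum to $k$. So $P_k$ is the set of vectors $(c(g),e_d)$, where $d\in[\Delta]$ and $g$ is a $k$-labeling of $K_{1,d}$. Therefore $P_k$ generates $b_f$ if and only if we can choose a $k$-labeling for each of the $t_d$ stars with $d$ leaves, for all $d$, so that their label counts add up to $c(S)-c(f)$. This says precisely that $f$ extends to a $k$-labeling of $G$ with label counts $c(S)$.

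\smallskip\noindent
{\bf Running time:} Let $r=\alpha+\Delta$. We have $|\mathcal{R}|\leq\binom{\alpha+\Delta}{\Delta}\leq 2^r$. Thus there are at most $2^r$ values of $k$, and at most $\alpha^{(\Delta+1)\fvs}$ labelings $f$ for each. The set $P_k$ has at most $2^r$ vectors, with entries at most $\Delta+1$. So Lemma~\ref{lem:halving} applies with $M=(\Delta+1)2^r$, and each test takes time $2^{\OO(r^2)}\cdot n^{\OO(1)}$.
\end{proof}

This completes the proof of the main theorem. We close with the two remaining results of~\cite[Table~1]{GZ}.

\begin{theorem}
On regular graphs, \fair\ is \FPT\ with respect to $\fvs$.
\end{theorem}

\begin{proof}
Let $G$ be $d$-regular. If $d=0$, then $G$ is $S$-fair, and if $d=1$, then it is $S$-fair exactly when $\alpha=1$. If $d=2$, then $G$ consists of $\fvs$ disjoint cycles. Along a cycle, the equations $f(v_i)+f(v_{i+2})=k$ give $f(v_{i+4})=f(v_i)$, so the cycle uses at most four labels. We reject if $\alpha>4\,\fvs$, and otherwise apply Theorem~\ref{the:main}. If $d\geq 3$, then counting edges gives $dn/2\leq d\cdot\fvs+n$. Hence $n\leq 6\,\fvs$, and we try all assignments.
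\end{proof}

Only the next result uses the theorem that the feasibility of an integer linear program with $p$ variables can be decided in time $p^{\OO(p)}$ times a polynomial in its size~\cite{FT,Kannan,Lenstra}. We group the vertices by their neighborhoods, as in the work of Lampis~\cite{Lampis}. This avoids finding a vertex cover and guessing its labels.

\begin{theorem}
\fair\ is \FPT\ with respect to $\vc+\alpha$.
\end{theorem}

\begin{proof}
Put two vertices in the same class if they have the same set of neighbors. There are at most $\vc+2^{\vc}$ classes, and each $N(v)$ is a union of classes. Let $x_{C,\ell}\in\NN$ stand for the number of vertices of class $C$ with label $\ell$, and treat $k\in\NN$ as one more variable. Then $G$ is $S$-fair if and only if the equations
\[
\sum_{\ell\in L}x_{C,\ell}=|C|,\qquad \sum_{C}x_{C,\ell}=c(S)_\ell,\qquad \sum_{C\subseteq N(v)}\ \sum_{\ell\in L}\ell\,x_{C,\ell}=k,
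\]
taken over all classes $C$, labels $\ell$ and vertices $v$ respectively, have a solution. This program has at most $\alpha(\vc+2^{\vc})+1$ variables.
\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

We derived the tractability of \fair\ with respect to $\fvs+\alpha+\Delta$ from a bound on the kernel of the adjacency matrix and a halving procedure. The feedback vertex set number enters only through that bound. Indeed, the exponent $(\Delta+1)\fvs$ in Theorem~\ref{the:main} can be replaced by the dimension of the kernel of the adjacency matrix of $H$. Our argument does not settle the following questions.
\begin{enumerate}
\item Is \fair\ \FPT\ with respect to $\fvs+\alpha$? We use the degree bound for both parts of the graph, and disjoint unions of stars are a natural first case.
\item Does \fair\ admit a polynomial kernelization with respect to $\fvs+\alpha+\Delta$?
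\end{enumerate}

\end{document}
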